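\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Optimal Harvesting Formula for a Stochastic Logistic Model with One-Sided Tempered Stable Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Deng and Zhang on the optimal constant harvesting effort and the maximum expected sustainable yield of a logistic population driven by Brownian motion and one-sided tempered stable jumps. The expected population size is estimated at a fixed time, using a known cyclic identity, which we prove in full, and the inequality $(u+w)^2\ge4uw$. No stationary distribution, ergodic theorem, Lyapunov function or exponential moment is needed, and one computation covers efforts below, at and above the extinction threshold. The proof applies to every stability index $\beta\in(0,2)$, tempering parameter $\lambda\ge0$ and deterministic positive initial size. It also gives an explicit error bound of order $t^{-1/2}$.
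\end{abstract}

\begin{keyword}
Optimal harvesting \sep Logistic model \sep Tempered stable process \sep Cyclic exchangeability
\end{keyword}

\end{frontmatter}

\section{Introduction}

A deterministic logistic population gives its largest sustainable catch when the harvesting effort is half the intrinsic growth rate \cite{Clark}. Real stocks are also exposed to environmental fluctuations and to sudden inputs such as restocking, and one would like to know what becomes of this rule under such noise.

Deng and Zhang \cite{DZ} studied this question for the model
\begin{equation}\label{model}
\dd x(t)=x(t)[a-h-bx(t)]\,\dd t+\tau x(t)\,\dd B(t)+\sigma x(t-)\,\dd L(t),
\end{equation}
with a deterministic initial size $x(0)=x_0>0$. The positive constants $a$, $b$ and $h$ are the growth rate, the competition coefficient and the harvesting effort, while $\tau\in\mathbb R$ and $\sigma>0$ scale the noise. The process $B$ is a standard Brownian motion, and
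\[
L(t)=\int_0^t\!\int_{(0,1]}z\,\widetilde N(\dd s,\dd z)+\int_0^t\!\int_{(1,\infty)}z\,N(\dd s,\dd z).
\]
Here $N$ is a Poisson random measure independent of $B$, with compensated version $\widetilde N$ and intensity $\dd s\,\nu(\dd z)$, where
\[
\nu(\dd z)=\frac{e^{-\lambda z}}{z^{1+\beta}}\,\dd z\quad(z>0),\qquad \beta\in(0,2).
\]
The tempered case is $\lambda>0$; we allow $\lambda=0$ as well. The expected sustainable yield (ESY) is
\[
Y(h)=\lim_{t\to\infty}\E[hx(t)].
\]
Its maximizer among the efforts that let the population persist is the optimal harvesting effort (OHE) $h^*$, and $Y^*=Y(h^*)$ is the maximum expected sustainable yield (MESY). Put
\begin{equation}\label{A}
A=a-\frac{\tau^2}{2}+\int_0^\infty\bigl[\ln(1+\sigma z)-\sigma z\mathbf 1_{\{z\le1\}}\bigr]\nu(\dd z),
\qquad \Phi=A-h.
\end{equation}
The main result of Deng and Zhang \cite[Theorem 4.1]{DZ} is that $h^*=A/2$ and $Y^*=A^2/(4b)$ when $A>0$, and that efforts $h\ge A$ give no optimal policy. The difficulty is to show that $\E x(t)$ converges and to find its limit.

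The literature offers two routes. The first is the ergodic method, applied to a logistic model with jumps by Zou and Wang \cite{ZW} and used in \cite{DZ}. It proves stability in distribution and then identifies the stationary mean with a time average. The second, which is the shortest earlier route we know, starts from the explicit solution of \eqref{model}; see Palau and Pardo \cite{PP}. For $\Phi>0$, Palau, Pardo and Smadi \cite[Proposition 3]{PPS} reverse time and express $\lim\E x(t)$ as a negative moment of an exponential functional over $[0,\infty)$. That moment is evaluated in Bertoin and Yor \cite[Theorem 3]{BY}. The cases $\Phi=0$ and $\Phi<0$ are treated separately in \cite{PPS}. Both routes first construct a limiting law and then compute its mean.

We keep the explicit solution but work at a fixed time, so no limiting law is needed. If the initial size is taken to be infinite, the mean population can be computed exactly by cyclically shifting the noise. This step is not new. For the Brownian bridge the identity is due to Donati-Martin, Matsumoto and Yor \cite{DMY}, and the use of cyclic exchangeability for such functionals of L\'evy processes is due to Chaumont, Hobson and Yor \cite{CHY}. A series form for a class of subordinators appears in \cite[Remark 2.17]{PSS}. Our observation is that the same identity also controls the effect of a finite initial size. After the time interval is cut in half, this effect is bounded by a constant times the product of two expectations. They tend to the positive and the negative part of $\Phi$, so their product tends to zero whatever the sign of $\Phi$.

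Section 2 solves the model (Lemma 2.1) and finds the persistence threshold (Theorem 2.1). Section 3 contains the cyclic identity (Lemma 3.1) and the estimate of the mean (Theorem 3.1). Section 4 deduces the OHE and the MESY (Theorem 4.1), and Section 5 compares the proof with the earlier ones.

\section{Extinction and Persistence}

The results of this section are known \cite{DZ,PP}, and we prove them to keep the paper self-contained. We use the usual augmentation of the filtration of $B$ and $N$, and solutions are c\`adl\`ag and adapted. Write $y^\pm=\max\{\pm y,0\}$.

The integrand in \eqref{A} and the function $\ln^2(1+\sigma z)$ are $O(z^2)$ at zero and $O(\ln^2z)$ at infinity. Hence $A$ and
\[
v=\tau^2+\int_0^\infty\ln^2(1+\sigma z)\,\nu(\dd z)
\]
are finite. Define
\[
\xi(t)=\Phi t+\tau B(t)+\int_0^t\!\int_0^\infty\ln(1+\sigma z)\,\widetilde N(\dd s,\dd z),
\qquad I(t)=\int_0^te^{\xi(s)}\,\dd s.
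\]
Then $\xi$ is a L\'evy process with $\E\xi(t)=\Phi t$ and $\operatorname{Var}\xi(t)=vt$.

\begin{lemma}\label{lem:sol}
Model \eqref{model} has a unique global solution. It is positive and is given by
\begin{equation}\label{sol}
bx(t)=\frac{e^{\xi(t)}}{c+I(t)},\qquad c=\frac1{bx_0}.
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2.1}]
We use the Dol\'eans-Dade formula \cite[Theorem II.37]{Protter}: if $Z$ is a semimartingale with $Z(0)=0$ and jumps greater than $-1$, the unique solution of $\dd X(t)=X(t-)\,\dd Z(t)$, $X(0)=x_0$, is
\[
X(t)=x_0\exp\Bigl(Z(t)-\tfrac12[Z]^{\rm c}(t)+\sum_{s\le t}\bigl[\ln(1+\Delta Z(s))-\Delta Z(s)\bigr]\Bigr).
\]
Given a c\`adl\`ag adapted process $x$, take
\[
Z(t)=(a-h)t-b\int_0^tx(s)\,\dd s+\tau B(t)+\sigma L(t).
\]
The formula shows that \eqref{model} is equivalent to
\begin{equation}\label{fix}
x(t)=x_0e^{\xi(t)}/G(t),\qquad\text{where } G(t)=\exp\Bigl(b\int_0^tx(s)\,\dd s\Bigr).
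\end{equation}
If \eqref{fix} holds, then $G'=bxG=e^{\xi}/c$ almost everywhere, so $G=1+I/c$ and \eqref{sol} follows. Conversely, integrating \eqref{sol} gives $G=1+I/c$, and hence \eqref{fix}.
\end{proof}

\begin{theorem}\label{thm:pers}
For model \eqref{model},
\[
\lim_{t\to\infty}\frac1t\int_0^tx(s)\,\dd s=\frac{\Phi^+}{b}\quad\text{a.s.}
\]
Thus the population persists in time average exactly when $\Phi>0$. If $\Phi<0$, then $x(t)\to0$ a.s.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 2.1}]
The strong law for L\'evy processes with finite mean \cite[Theorem 36.5]{Sato} gives $\xi(t)/t\to\Phi$ a.s. So for each $\varepsilon>0$ there is a finite random $C$ with $|\xi(s)-\Phi s|\le C+\varepsilon s$ for all $s\ge0$. Integrating $e^{\xi}$ over $[t-1,t]$ and over $[0,t]$ gives
\[
e^{-C-|\Phi|+(\Phi-\varepsilon)t}\le I(t)\le te^{C+(\Phi^++\varepsilon)t},\qquad t\ge1.
\]
Therefore $\frac bt\int_0^tx(s)\,\dd s=\frac1t\ln(1+I(t)/c)\to\Phi^+$. The last assertion follows from $x(t)\le x_0e^{\xi(t)}$.
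\end{proof}

\section{Convergence of the Mean}

This section is the core of the proof. For $t>0$ let
\[
p(t)=\E\frac{e^{\xi(t)}}{I(t)},\qquad q(t)=\E\frac1{I(t)}.
\]
Note that $p(t)$ is the mean of \eqref{sol} with $c$ replaced by $0$. Let
\[
g(y)=\frac{y}{1-e^{-y}}=y^++\frac{|y|}{e^{|y|}-1}\quad(y\neq0),\qquad g(0)=1,
\]
so that $y^+\le g(y)\le y^++1$ and $e^yg(-y)=g(y)$.

\begin{lemma}[cf.\ \cite{CHY,DMY}]\label{lem:cyc}
For every $t>0$,
\[
p(t)=\frac1t\,\E g(\xi(t)),\qquad q(t)=\frac1t\,\E g(-\xi(t)).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3.1}]
Fix $u\in[0,t]$. Cut the path of $\xi$ on $[0,t]$ at time $u$ and exchange the two pieces:
\[
\xi_u(s)=\begin{cases}
\xi(u+s)-\xi(u),&0\le s\le t-u,\\
\xi(t)-\xi(u)+\xi(s-t+u),&t-u\le s\le t.
\end{cases}
\]
The increments of $\xi$ are independent and stationary, so $\xi_u$ has the same law as $\xi$ on $[0,t]$. Also $\xi_u(t)=\xi(t)$, and
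\[
J(u):=\int_0^te^{\xi_u(s)}\,\dd s=e^{-\xi(u)}\bigl[I(t)+(e^{\xi(t)}-1)I(u)\bigr].
\]
Hence $p(t)=\E[e^{\xi(t)}/J(u)]$ and $q(t)=\E[1/J(u)]$ for every $u$. On each path, the substitution $r=I(u)/I(t)$ gives
\[
\int_0^t\frac{\dd u}{J(u)}=\int_0^1\frac{\dd r}{1+(e^{\xi(t)}-1)r}=g(-\xi(t)).
\]
Averaging the two expectations over $u\in[0,t]$ proves the lemma, by Tonelli's theorem.
\end{proof}

\begin{theorem}\label{thm:mean}
Let $\delta(t)=\frac12\sqrt{v/t}+1/t$. For model \eqref{model} and every $t>0$,
\begin{equation}\label{rate}
-\frac c4\,\delta(t/2)\bigl(|\Phi|+\delta(t/2)\bigr)\le b\,\E x(t)-\Phi^+\le\delta(t).
\end{equation}
In particular, $\E x(t)\to\Phi^+/b$ as $t\to\infty$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 3.1}]
We have $|\Phi|t\le\E|\xi(t)|\le|\Phi|t+\sqrt{vt}$ and $y^\pm=(|y|\pm y)/2$. So Lemma~\ref{lem:cyc} and the bounds on $g$ give
\begin{equation}\label{pq}
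\Phi^+\le p(t)\le\Phi^++\delta(t),\qquad q(t)\le\Phi^-+\delta(t).
\end{equation}
Put $s=t/2$. By \eqref{sol} and the inequality $I(t)^2\ge4I(s)[I(t)-I(s)]$,
\[
0\le\frac{e^{\xi(t)}}{I(t)}-bx(t)\le\frac{c\,e^{\xi(t)}}{I(t)^2}
\le\frac c4\cdot\frac1{I(s)}\cdot\frac{e^{\xi(2s)-\xi(s)}}{\int_0^se^{\xi(s+r)-\xi(s)}\,\dd r}.
\]
The last two factors depend on the increments of $\xi$ before and after time $s$, respectively. They are therefore independent, with means $q(s)$ and $p(s)$. Thus
\begin{equation}\label{key}
0\le p(t)-b\,\E x(t)\le\frac c4\,p(s)q(s).
\end{equation}
Since $\Phi^+\Phi^-=0$, \eqref{pq} gives $p(s)q(s)\le\delta(s)(|\Phi|+\delta(s))$. Inserting this and the bounds on $p(t)$ into \eqref{key} proves \eqref{rate}.
\end{proof}

\section{Optimal Harvesting}

We can now read off the theorem of Deng and Zhang.

\begin{theorem}\label{thm:main}
Consider model \eqref{model} with $\beta\in(0,2)$, $\lambda\ge0$ and $x_0>0$, and let $A$ be given by \eqref{A}. For every $h>0$ the ESY exists and equals
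\begin{equation}\label{Y}
Y(h)=\frac{h(A-h)^+}{b}.
\end{equation}
\begin{enumerate}
\item[\rm(i)] Suppose $A>0$. For $h\in(0,A)$ we have $\Phi>0$, and the population persists with time average $\Phi/b$ a.s. The OHE is unique, and
\[
h^*=\frac A2,\qquad Y^*=\frac{A^2}{4b}.
\]
\item[\rm(ii)] For $h\ge A$ we have $\Phi\le0$, the time average of the population tends to zero a.s., and $Y(h)=0$. No such effort is an optimal policy. In particular, there is no optimal policy when $A\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem 4.1}]
Since $\Phi=A-h$, Theorem~\ref{thm:mean} gives \eqref{Y}, and Theorem~\ref{thm:pers} gives the statements on time averages. So the efforts compatible with persistence are exactly those in $(0,A)$. On this interval
\[
Y(h)=\frac{A^2}{4b}-\frac1b\Bigl(h-\frac A2\Bigr)^2,
\]
which has its unique maximum at $h=A/2$.
\end{proof}

\section{Analysis and Conclusions}

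\subsection*{(1) Comparison with the Earlier Proofs}

Once the equation is solved, the yield formula \eqref{Y} rests on one change of variables and the inequality \eqref{key}. The only facts used about $\xi$ are its independent stationary increments, its mean and its variance. The strong law enters only in the statements about sample paths.

The proof in \cite{DZ} uses two Lyapunov functions, a comparison lemma for time averages, Barbalat's lemma, a Cauchy argument for the transition laws and an ergodic theorem. None of these is needed here.

The route through \cite{PPS,BY} shares Lemma~\ref{lem:sol} with ours. For $\Phi>0$ it then reverses time, shows that $K=\int_0^\infty e^{-\xi(s)}\,\dd s$ is finite, proves that negative moments are finite, and passes to the limit under the expectation. It finds $\E K^{-1}$ by deriving a recursion between $\E K^{-r}$ and $\E K^{-r-1}$ and letting $r\downarrow0$. A further argument is required for $\Phi\le0$. In Section 3, integrability comes with the exact identity, no limit is taken under an expectation, and the sign of $\Phi$ plays no role. The cited results of \cite{PPS,BY} are also stated under exponential moment conditions on $\xi$. We use none, which is why the case $\lambda=0$ needs no extra work.

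\subsection*{(2) The Rate of Convergence}

The order $t^{-1/2}$ in \eqref{rate} is attained at the threshold. Suppose $\Phi=0$. Lemma~\ref{lem:cyc}, \eqref{pq} and \eqref{key} give
\[
b\,\E x(t)=t^{-1}\E[\xi(t)^+]+O(t^{-1}).
\]
The variables $\xi(t)/\sqrt t$ are bounded in $L^2$ and converge in law to a centered normal variable of variance $v>0$. Hence
\[
\E x(t)\sim\frac1b\sqrt{\frac{v}{2\pi t}}\qquad(t\to\infty).
\]
Away from the threshold \eqref{rate} need not be sharp. For $\Phi<0$ and $\lambda>0$, exponential rates are given in \cite[Proposition 3]{PPS}.

\subsection*{(3) Stability in Distribution}

Deng and Zhang also prove that the law of $x(t)$ converges weakly on $[0,\infty)$ to a limit independent of $x_0$ \cite[Theorem 3.1]{DZ}. We did not use this, but it is easily recovered. If $\Phi\le0$, Theorem~\ref{thm:mean} shows that the limit is the point mass at $0$.

If $\Phi>0$, we follow \cite{PP}. The reversed path $s\mapsto\xi(t)-\xi((t-s)-)$ has the same law as $\xi$ on $[0,t]$ \cite[Lemma II.2]{Bertoin}. By \eqref{sol}, $bx(t)$ therefore has the law of
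\[
\Bigl(ce^{-\xi(t)}+\int_0^te^{-\xi(s)}\,\dd s\Bigr)^{-1}.
\]
By the strong law this converges a.s. to $1/K\in(0,\infty)$, which does not depend on $x_0$.

\medskip
Our argument depends on the explicit solution \eqref{sol}. It does not directly extend to models with delay or with several interacting species, where the ergodic method keeps its advantage.

\begin{thebibliography}{99}

\bibitem{Clark} C.W. Clark, Mathematical Bioeconomics: The Optimal Management of Renewable Resources, Wiley, New York, 1976.

\bibitem{DZ} W. Deng, F. Zhang, Optimal harvesting of a stochastic logistic model driven by one-sided tempered stable process, arXiv:2605.15624 (2026).

\bibitem{ZW} X. Zou, K. Wang, Optimal harvesting for a logistic population dynamics driven by a L\'evy process, J. Optim. Theory Appl. 161 (2014) 969--979.

\bibitem{PP} S. Palau, J.C. Pardo, Branching processes in a L\'evy random environment, Acta Appl. Math. 153 (2018) 55--79; arXiv:1512.07691.

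\bibitem{PPS} S. Palau, J.C. Pardo, C. Smadi, Asymptotic behaviour of exponential functionals of L\'evy processes with applications to random processes in random environment, ALEA Lat. Am. J. Probab. Math. Stat. 13 (2016) 1235--1258. Numbering follows arXiv:1601.03463.

\bibitem{BY} J. Bertoin, M. Yor, Exponential functionals of L\'evy processes, Probab. Surv. 2 (2005) 191--212.

\bibitem{DMY} C. Donati-Martin, H. Matsumoto, M. Yor, On striking identities about the exponential functionals of the Brownian bridge and Brownian motion, Period. Math. Hungar. 41 (2000) 103--119.

\bibitem{CHY} L. Chaumont, D.G. Hobson, M. Yor, Some consequences of the cyclic exchangeability property for exponential functionals of L\'evy processes, S\'eminaire de Probabilit\'es 35 (2001) 334--347.

\bibitem{PSS} Z. Palmowski, H. Sariev, M. Savov, Moments of exponential functionals of L\'evy processes on a deterministic horizon -- identities and explicit expressions, arXiv:2303.02977 (2023).

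\bibitem{Protter} P.E. Protter, Stochastic Integration and Differential Equations, 2nd ed., Springer, Berlin, 2004.

\bibitem{Sato} K. Sato, L\'evy Processes and Infinitely Divisible Distributions, Cambridge University Press, Cambridge, 1999.

\bibitem{Bertoin} J. Bertoin, L\'evy Processes, Cambridge University Press, Cambridge, 1996.

\end{thebibliography}

\end{document}
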